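# On the Number of Switches per Excursion in Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the kernels of an adaptive MCMC algorithm share no drift function, a standard way to obtain Containment is to forbid adaptation outside a bounded set $C$. We ask what happens if $m$ changes of kernel are allowed in each excursion from $C$. For a finite family, under a local regularity assumption on $C$, we prove that every such strategy satisfies Containment if the stationary hitting time of $C$ has a finite moment of order $a_m$ under each kernel. Here $a_m$ is the positive root of $a^m=(a+1)^{m-1}$, so $a_1=1$, $a_2$ is the golden ratio, and $a_m\sim m/\log m$. An example with two symmetric Metropolis proposals shows that no lower moment suffices. For one switch, with a perfect sampler as the second kernel, the condition is necessary for each individual kernel. We also give a sufficient condition for continuously tuned Metropolis algorithms.

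## 1 Introduction

An adaptive MCMC algorithm selects its next transition kernel by looking at its own output. This can destroy convergence even when every available kernel converges. Roberts and Rosenthal [16] showed that convergence survives under two conditions, Diminishing Adaptation and Containment. The user controls the first, while the second depends on how the kernels interact in the tails of the target.

Bai, Roberts and Rosenthal (BRR) [2] gave an example of such an interaction. Their algorithm runs a random-walk Metropolis chain in either the coordinate $x$ or the coordinate $1/x$, and it fails to converge because it changes coordinate when the chain is far out in a tail. They also showed that a finite family is safe if the expected total number of changes is finite.

For algorithms which adapt forever there are two main remedies. One is to impose a simultaneous drift or contraction condition on the family, see [1], [2], [3], [9] and [11]. The other is to stop adapting in the tails. Gilks *et al.* [10] adapt only at regeneration times. Craiu *et al.* [8] use one fixed kernel outside a bounded set. Chimisov *et al.* [5], [6] allow the drift function to depend on the parameter, but update the parameter only inside a fixed set. With the second remedy, a chain which is stuck in a tail under an unsuitable kernel may not try another one.

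Two questions follow. Can a few changes of kernel be allowed during each excursion into the tails, at times chosen by an arbitrary rule? If so, how many? We have not found these questions in the literature. We answer them using only hitting times of the non-adaptive chains, with no comparison between different kernels.

Suppose that each of finitely many chains, started from the target, hits $C$ in a time with a finite moment of order $a$. We show that with at most $m$ switches, the length of an excursion has a finite moment of order
$$b(a,m)=(a+1)\Big(\frac{a}{a+1}\Big)^{m},\tag{1}$$
and that this order is best possible. Containment is guaranteed precisely when $b(a,m)\ge1$.

Section 2 fixes the notation. Section 3 contains the example which attains (1), and Section 4 proves the matching bound and the ergodicity theorem. Section 5 treats a single switch. Section 6 applies the results to adaptive Metropolis algorithms, including the two kernels of BRR.

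## 2 Preliminaries

The state space $\mathcal X$ and the parameter space $\mathcal Y$ are standard Borel. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels with stationary distribution $\pi$. We assume that each kernel is *ergodic*, meaning that $\|P_\gamma^n(x,\cdot)-\pi\|\to0$ in total variation for every $x$. Each kernel is then Harris recurrent.

An *adaptive algorithm* is a process $(X_n,\Gamma_n)$ with arbitrary fixed starting values, adapted to a filtration $(\mathcal G_n)$, such that
$$\mathbf P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A).\tag{2}$$
It is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$.

**Definition 2.1** (Containment). For each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is tight, where $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\epsilon\}$.

**Definition 2.2** (Diminishing Adaptation). The variables $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|$ tend to zero in probability.

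**Theorem 2.1** ([16]). *An adaptive algorithm which satisfies Containment and Diminishing Adaptation is ergodic.*

Fix a set $C$ with $\pi(C)>0$ and an integer $m\ge1$. A *switch* is a time $n\ge1$ with $\Gamma_n\ne\Gamma_{n-1}$. An *excursion* is a maximal interval of times, finite or infinite, during which $X_n\notin C$.

**Definition 2.3** (Bounded Switching). The algorithm satisfies $\mathrm{BS}(C,m)$ if almost surely every excursion contains at most $m$ switches.

Switches made while $X_n\in C$ are unrestricted.

We write $\mathbf P_x^\gamma$ and $\mathbf P_\pi^\gamma$ for the laws of the non-adaptive chain with kernel $P_\gamma$, and set
$$\tau=\inf\{n\ge1:X_n\in C\},\qquad K_\gamma(x,A)=P_\gamma(x,A\setminus C).$$
Thus $K_\gamma^t(x,\mathcal X)=\mathbf P_x^\gamma(\tau>t)$ and $\pi K_\gamma^t\le\pi$. Conditioning on $X_1$ gives, for $f\ge0$,
$$\mathbf E_\pi^\gamma f(\tau)=\pi(C)f(1)+\int_{C^c}\mathbf E_x^\gamma f(1+\tau)\,\pi(dx).\tag{3}$$

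**Assumption 2.1** (Regularity of $C$).

(i) $\delta(n):=\sup_{x\in C,\gamma\in\mathcal Y}\|P_\gamma^n(x,\cdot)-\pi\|\to0$.

(ii) There is $B<\infty$ such that $\sum_{t\ge1}K_\gamma^t(x,\cdot)\le B\pi(\cdot)$ for all $x\in C$ and $\gamma\in\mathcal Y$.

Part (ii) involves no rate of convergence, and it can be checked from a fixed number of transitions.

**Lemma 2.2.** *Suppose there are $r\ge1$ and $B_0<\infty$ such that*
$$P_\gamma(x,A)\le B_0\int_C\pi(dy)P_\gamma^r(y,A)\qquad\text{for all }x\in C,\ A\subset C^c,\ \gamma\in\mathcal Y.$$
*Then Assumption 2.1(ii) holds with $B=rB_0$.*

Proof: Let $(Z_n)_{n\in\mathbb Z}$ be a stationary chain with kernel $P_\gamma$. For $x\in C$, the hypothesis gives
$$K_\gamma^t(x,A)\le B_0\,\mathbf P\big(Z_{1-t-r}\in C;\ Z_{1-t},\dots,Z_0\notin C;\ Z_0\in A\big).$$
On this event the last visit to $C$ before time $0$ is at a time $-u$ with $t\le u\le t+r-1$. Each path therefore belongs to the event for at most $r$ values of $t$. Summing over $t$ proves the claim. □

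*Remark 2.1.* If $\mathcal Y$ is finite and $C$ is a finite set of points of positive mass, then Assumption 2.1 holds, by Lemma 2.2 with $r=1$. Section 6 verifies it for compact sets and Gaussian Metropolis proposals.

The function $a\mapsto b(a,m)$ in (1) increases continuously from $0$ to $\infty$. We let $a_m$ be the solution of $b(a,m)=1$, that is, of
$$a^m=(a+1)^{m-1}.$$
The first values are $a_1=1$, $a_2=(1+\sqrt5)/2$, $a_3\approx2.148$ and $a_4\approx2.630$. Since $m-1=\log a_m/\log(1+1/a_m)$, the sequence is strictly increasing and $a_m\sim m/\log m$.

## 3 Counter Example

The example consists of ladders of increasingly improbable states. On each rung, one kernel can return to the origin and the other can only climb. It resembles in spirit the staircase of Łatuszyński *et al.* [12], but here every excursion uses a bounded number of switches.

**Example 3.1.** Fix $a>0$ and $m\ge1$, and put $\lambda=1+1/a$. Let $t_k\ge1$ be numbers to be chosen. For $k\ge1$ and $1\le j\le m+1$, set
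$$x_{k,j}=3^{(m+1)k+j},\qquad T_{k,j}=t_k^{\lambda^{j-1}},\qquad q_k=\frac{2^{-k}}{2m+2}.$$
The state space is $\mathcal X=\{0\}\cup\{x_{k,j}\}\subset\mathbb Z$, and $C=\{0\}$. The target is $\pi\propto w$, where
$$w(0)=1,\qquad w(x_{k,j})=2^kT_{k,j}^{-a}.$$

Let $\mathcal Y=\{0,1\}$. Call the level $j$ *slow for $\gamma$* if $1\le j\le m$ and $j\equiv\gamma\pmod 2$. Put $z_{k,j}^\gamma=2x_{k,j}$ if $j$ is slow for $\gamma$, and $z_{k,j}^\gamma=x_{k,j}$ otherwise. Let $P_\gamma$ be the random-walk Metropolis kernel which proposes each increment $\pm z_{k,j}^\gamma$ with probability $q_k$. Proposals outside $\mathcal X$ are rejected.

The algorithm starts at $0$. It takes $\Gamma_n=0$ when $X_n=0$, and $\Gamma_n=(j\wedge m)\bmod2$ when $X_n=x_{k,j}$.

**Proposition 3.2.** *Let $f:\mathbb N\to[0,\infty)$ satisfy $f(n)=o(n^a)$. The $t_k$ can be chosen so that Example 3.1 has the following properties.*

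*(i) Both kernels are ergodic, Assumption 2.1 holds, and $\mathbf E_\pi^\gamma f(\tau)<\infty$ for $\gamma=0,1$.*

*(ii) The algorithm satisfies $\mathrm{BS}(C,m)$, and its first return time $R$ to $0$ has $\mathbf E R^{b(a,m)}=\infty$.*

*(iii) If $a\le a_m$, then Diminishing Adaptation holds, but $\|\mathcal L(X_n)-\pi\|\to1$.*

Proof: Take $t_k$ large enough that $\sum_jw(x_{k,j})\le2^{-k}$. By uniqueness of ternary expansions, the increment $x_{k,j}$ joins only the states $0$ and $x_{k,j}$. For $j\le m$, the increment $2x_{k,j}$ joins only $x_{k,j}$ and $x_{k,j+1}$. Also $w(x_{k,j+1})/w(x_{k,j})=1/T_{k,j}$. Apart from staying put, $P_\gamma$ therefore has the following moves.

- If $j$ is slow, it moves from $x_{k,j}$ to $x_{k,j+1}$ with probability $q_k/T_{k,j}$, and back with probability $q_k$.
- If $j$ is not slow, it moves from $x_{k,j}$ to $0$ with probability $q_k$, and back with probability $q_kw(x_{k,j})$.

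(i) No two consecutive levels are slow. Hence each kernel is irreducible, and it is aperiodic because it can reject. So both are ergodic, and Remark 2.1 gives Assumption 2.1.

For a slow level $j$, the mean hitting times $e,e'$ of $0$ from $x_{k,j},x_{k,j+1}$ satisfy
$$e=T_{k,j}/q_k+e',\qquad e'=1/(2q_k)+e/2.$$
Thus $e'\le e\le3T_{k,j}/q_k$. From a state $x_{k,j}$ in no such pair, the mean is $1/q_k$. In all cases, the chain started at $x_{k,j}$ stays until time $\tau$ among states whose mean hitting time is at most $3T_{k,j}/q_k$. Apply Markov's inequality in successive blocks of length $\lceil6T_{k,j}/q_k\rceil$. This shows that $1+\tau$ is stochastically smaller than $8GT_{k,j}/q_k$, where $\mathbf P(G=i)=2^{-i}$ for $i\ge1$.

Put $f^*(x)=\max_{n\le x}f(n)$, which is still $o(x^a)$. By (3),
$$\mathbf E_\pi^\gamma f(\tau)\le f(1)+\sum_k\sum_{j=1}^{m+1}2^kT_{k,j}^{-a}\,\mathbf Ef^*(8GT_{k,j}/q_k).$$
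For fixed $k$, the inner sum tends to zero as $t_k\to\infty$, by dominated convergence. We choose $t_k$ so that it is also at most $2^{-k}$.

(ii) The algorithm always uses the kernel for which level $j\wedge m$ is slow. So $j\wedge m$ never decreases during an excursion. A switch can occur only at the first time of the excursion or when $j\wedge m$ increases, which gives at most $m$ switches. The process $X_n$ is itself an irreducible Markov chain. It is recurrent, since each excursion stays in one finite ladder and eventually leaves it.

From $0$ the chain moves to $x_{k,1}$ with probability $q_kw(x_{k,1})=t_k^{-a}/(2m+2)$. It then reaches $x_{k,m}$ almost surely, and stays there for longer than $T_{k,m}$ with probability at least $1-q_k\ge1/2$. With $b=b(a,m)=a/\lambda^{m-1}$ we have $T_{k,m}^b=t_k^a$. Hence
$$\mathbf ER^b\ge\sum_k\frac{t_k^{-a}\,T_{k,m}^b}{4m+4}=\infty.$$

(iii) Now $b\le1$, so the chain is null recurrent and $\mathbf P(X_n\in F)\to0$ for every finite set $F$. This gives $\|\mathcal L(X_n)-\pi\|\to1$. The probability of moving from $x_{k,j}$ is at most $2q_k$, which tends to zero as $k\to\infty$. Therefore $\mathbf P(D_n>0)\le\mathbf P(X_{n+1}\ne X_n)\to0$. □

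## 4 Bounded Switching Condition

We now show that Example 3.1 is the worst case. The argument also covers some infinite families, so we give it under the following assumption.

**Assumption 4.1** (Size of the Family). There are constants $\kappa\ge0$ and $L\ge1$, a measurable family $\{P_\gamma\}_{\gamma\in\mathcal Y'}$ of $\pi$-invariant kernels, and a probability measure $\rho$ on $\mathcal Y'$, such that
$$K_\gamma^t(x,\cdot)\le Lt^\kappa\,\overline K_t(x,\cdot),\qquad\text{where }\overline K_t=\int K_{\gamma'}^t\,\rho(d\gamma'),$$
for all $x\in\mathcal X$, $\gamma\in\mathcal Y$ and integers $t\ge1$.

*Remark 4.1.* A finite family satisfies this with $\kappa=0$, $L=|\mathcal Y|$, and $\rho$ uniform on $\mathcal Y'=\mathcal Y$.

Put $h(t)=\int\mathbf P_\pi^\gamma(\tau>t)\,\rho(d\gamma)$. For integer $t$, the measure $\pi\overline K_t$ is at most $\pi$ and has total mass $h(t)$.

Let $R_s=\inf\{t\ge1:X_{s+t}\in C\}$, and define the non-increasing function
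$$H(r)=\sup\,\mathbf P(R_s>r\mid F).$$
The supremum is over all algorithms satisfying $\mathrm{BS}(C,m)$, all $s\ge0$, and all events $F\in\mathcal G_s$ of positive probability on which $X_s\in C$.

**Lemma 4.1.** *Under Assumptions 2.1 and 4.1, for all real $T_1,\dots,T_m\ge1$,*
$$H(3T_1+T_2+\dots+T_m)\le2B\sum_{j=1}^mL^j\,(T_1\cdots T_{j-1})^{1+\kappa}\,T_j^\kappa\,h(T_j).\tag{4}$$

Proof: Since $h(T)=h(\lfloor T\rfloor)$, we may assume that the $T_j$ are integers. Fix an algorithm, $s$ and $F$, and let all probabilities be conditional on $F$.

Put $\zeta=s+R_s$ and $\sigma_0=s$. Let $\sigma_j$ be the $j$th switch after time $s$, or $\infty$ if there is none. Define the run lengths by $\ell_j=(\sigma_{j+1}\wedge\zeta)-\sigma_j$ on $\{\sigma_j<\zeta\}$, and $\ell_j=0$ otherwise. By $\mathrm{BS}(C,m)$,
$$R_s=\ell_0+\ell_1+\dots+\ell_m.$$

For $t\ge1$, let $E_{j,t}=\{\sigma_j+t\le\sigma_{j+1},\ \sigma_j+t<\zeta\}$. On this event the $t$ transitions after time $\sigma_j$ all use the kernel $P_{\Gamma_{\sigma_j}}$ and all land outside $C$. Induction on $t$, using (2), gives
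$$\mathbf P\big(E_{j,t},\,X_{\sigma_j+t}\in A\mid\mathcal G_{\sigma_j}\big)\le K_{\Gamma_{\sigma_j}}^t(X_{\sigma_j},A)\qquad\text{on }\{\sigma_j<\zeta\}.\tag{5}$$
Both $\{\ell_j>t\}$ and $\{\ell_j=t,\ \sigma_{j+1}<\zeta\}$ are contained in $E_{j,t}$.

For $1\le j\le m$, define the measure
$$\mu_j(A)=\mathbf P\big(\sigma_j<\zeta,\ \ell_i\le T_i\text{ for }1\le i<j,\ X_{\sigma_j}\in A\big).$$
There is no restriction on $\ell_0$ here. Summing (5) with $j=0$ over all $t\ge1$, and using Assumption 2.1(ii), we get $\mu_1\le B\pi$. For $j\ge1$, summing (5) over $t\le T_j$ and using Assumption 4.1, we get
$$\mu_{j+1}\le\sum_{t=1}^{T_j}Lt^\kappa\,\mu_j\overline K_t.$$
Since $\pi\overline K_t\le\pi$, induction gives
$$\mu_j\le BL^{j-1}(T_1\cdots T_{j-1})^{1+\kappa}\,\pi.$$
Now (5) with $t=T_j$ yields
$$\begin{aligned}
\mathbf P(\ell_i\le T_i\text{ for }1\le i<j,\ \ell_j>T_j)&\le LT_j^\kappa\,\mu_j\overline K_{T_j}(\mathcal X)\\
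&\le BL^j(T_1\cdots T_{j-1})^{1+\kappa}\,T_j^\kappa\,h(T_j).
\end{aligned}\tag{6}$$

For the initial run, $K_\gamma(x,\cdot)\le B\pi$ when $x\in C$. So (5) gives
$$\mathbf P(\ell_0>T_1+1)\le B\sup_{\gamma\in\mathcal Y}\pi K_\gamma^{T_1}(\mathcal X)\le BLT_1^\kappa h(T_1).\tag{7}$$
Outside the events in (6) and (7), we have $R_s\le2T_1+(T_1+\dots+T_m)$. Adding the bounds proves (4). □

*Remark 4.2.* For a finite family, choosing when to end a run of length at most $T$ raises the density with respect to $\pi$ by a factor of order at most $T$. If $h(T)=T^{-a}$, consecutive terms of (4) balance when $T_{j+1}^a=T_j^{a+1}$. These are the time scales of Example 3.1.

**Proposition 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, and that $\int\mathbf E_\pi^\gamma[\tau^a]\,\rho(d\gamma)<\infty$ for some $a>\kappa$. Put*
$$b=(a+1)\Big(\frac{a-\kappa}{a+1}\Big)^m.$$
*Then $\int_1^\infty r^{b-1}H(r)\,dr<\infty$. If $b\ge1$, every algorithm satisfying $\mathrm{BS}(C,m)$ satisfies Containment.*

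Proof: Let $\lambda=(a+1)/(a-\kappa)$, and for $t\ge1$ take $T_j=t^{\lambda^{j-1}}$. Since $\lambda-1=(1+\kappa)/(a-\kappa)$, we have
$$(T_1\cdots T_{j-1})^{1+\kappa}=(T_j/t)^{a-\kappa},\qquad T_m^b=t^{a-\kappa}.$$
Lemma 4.1 therefore gives
$$T_m^b\,H\big((m+2)T_m\big)\le2BL^m\sum_{j=1}^mT_j^a\,h(T_j).$$
Integrate over $t\ge1$ against $dt/t$, which is a constant multiple of $dT_j/T_j$ for every $j$. Each term on the right becomes a multiple of $\int_1^\infty T^{a-1}h(T)\,dT$, which is finite by hypothesis. This proves the first claim.

Now let $b\ge1$, so that $\sum_kH(k)<\infty$. Write $p_n=\mathbf P(X_0,\dots,X_n\notin C)$. A path which never visits $C$ has at most $m$ switches. For each $k$, the probability of neither switching nor visiting $C$ after time $k$ is zero, by Harris recurrence. Hence $p_n\to0$.

As in [8, Lemma 8], we decompose over the last visit to $C$ up to time $n$:
$$\mathbf P(X_{n+1},\dots,X_{n+r}\notin C)\le p_n+\sum_{s=0}^nH(n+r-s)\le p_n+\sum_{k\ge r}H(k).\tag{8}$$
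Consider the algorithm which agrees with ours up to time $n$ and then keeps $\Gamma_n$ forever. It also satisfies $\mathrm{BS}(C,m)$, with the same $p_n$. Applying (8) to it gives
$$\mathbf E\,K_{\Gamma_n}^r(X_n,\mathcal X)\le p_n+\sum_{k\ge r}H(k).$$
The function $\delta$ is non-increasing, so the strong Markov property at $\tau$ gives
$$\|P_\gamma^{2r}(x,\cdot)-\pi\|\le K_\gamma^r(x,\mathcal X)+\delta(r).$$
Once $\delta(r)\le\epsilon/2$, Markov's inequality yields
$$\limsup_{n\to\infty}\mathbf P\big(M_\epsilon(X_n,\Gamma_n)>2r\big)\le\frac2\epsilon\sum_{k\ge r}H(k).$$
The right side tends to zero as $r\to\infty$. Since each $M_\epsilon(X_n,\Gamma_n)$ is finite, the sequence is tight. □

**Theorem 4.3** (Critical moment). *Let $\mathcal Y$ be finite and let Assumption 2.1 hold. Suppose that*
$$\mathbf E_\pi^\gamma[\tau^{a_m}]<\infty\qquad\text{for every }\gamma\in\mathcal Y.\tag{9}$$
*Then every algorithm satisfying $\mathrm{BS}(C,m)$ satisfies Containment, and it is ergodic if Diminishing Adaptation holds.*

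*Both conclusions become false if $\tau^{a_m}$ in (9) is replaced by $f(\tau)$, for any non-negative $f(n)=o(n^{a_m})$. They fail already for two random-walk Metropolis kernels on a subset of $\mathbb Z$.*

Proof: The first part follows from Remark 4.1, Proposition 4.2 and Theorem 2.1. The second follows from Proposition 3.2 with $a=a_m$; Containment fails there by Theorem 2.1. □

*Remark 4.3.* A moment of order $a\ge1$ permits any $m\le1+\log a/\log(1+1/a)$. For example, ten moments permit 25 switches per excursion. Taking $f(n)=n^{a_{m-1}}$ shows that, for each $m\ge2$, some pair of Metropolis kernels is always safe with $m-1$ switches per excursion but can fail with $m$.

Bounded Switching can be enforced with a counter, and doing so preserves Diminishing Adaptation in the following sense.

**Corollary 4.4.** *Assume the hypotheses of Proposition 4.2, with $b\ge1$. Let $\Gamma_n^*$ be an adapted sequence of suggested parameters, and suppose that*
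$$D_n^*=\sup_x\|P_{\Gamma_{n+1}^*}(x,\cdot)-P_{\Gamma_n^*}(x,\cdot)\|\to0\quad\text{in probability}.$$
*Let the algorithm set $\Gamma_n=\Gamma_n^*$ whenever $X_n\in C$, and at up to $m$ further times in each excursion. At all other times let $\Gamma_n=\Gamma_{n-1}$. Then the algorithm is ergodic.*

Proof: If the chain visits $C$ during $(n-r,n]$, then $D_n\le D_{n-r+1}^*+\dots+D_n^*$. By (8), the probability of no such visit has upper limit at most $\sum_{k\ge r}H(k)$ as $n\to\infty$. Letting $r\to\infty$ gives Diminishing Adaptation. Proposition 4.2 gives Containment. □

## 5 A Single Switch

Theorem 4.3 is sharp over a class of families. When $m=1$, the moment condition is also necessary for each individual kernel, even if the only alternative to that kernel is to sample exactly from $\pi$.

**Lemma 5.1.** *Let $P$ and $Q$ be two kernels of the family. Suppose there are $D\subset C^c$ and $\eta>0$ such that*
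$$Q(x,\cdot)\ge\eta\,\pi(\cdot\cap D)\ \text{ for all }x\in C,\qquad\int_D\mathbf E_x^P[\tau]\,\pi(dx)=\infty.$$
*The algorithm which uses $Q$ on $C$ and $P$ elsewhere satisfies $\mathrm{BS}(C,1)$ and Diminishing Adaptation, but is not ergodic.*

Proof: Only the first time of an excursion can be a switch, so $\mathrm{BS}(C,1)$ holds. The process $X_n$ is a Markov chain. By splitting [14], we may arrange that each visit to $C$ is a regeneration with probability $\eta\pi(D)$, in which case the next state is drawn from $\pi(\cdot\mid D)$.

The regeneration times form a delayed renewal process whose gaps have infinite mean. By the renewal theorem, the probability $\eta\pi(D)\mathbf P(X_n\in C)$ of a regeneration at time $n$ tends to zero. Since $\pi(C)>0$, the algorithm is not ergodic. A switch at time $n$ requires $X_{n-1}\in C$ or $X_n\in C$, so Diminishing Adaptation holds. □

**Theorem 5.2.** *Let $P$ be an ergodic kernel for which $C$ satisfies Assumption 2.1, and let $\Pi(x,\cdot)=\pi$. The following are equivalent.*

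*(i) $\mathbf E_\pi^P[\tau]<\infty$.*

*(ii) Every algorithm on $\{P,\Pi\}$ with Diminishing Adaptation is ergodic.*

*(iii) Every algorithm on $\{P,\Pi\}$ with Diminishing Adaptation and $\mathrm{BS}(C,1)$ is ergodic.*

Proof: Clearly (ii) implies (iii). If (i) fails, then by (3) we can apply Lemma 5.1 with $Q=\Pi$ and $D=C^c$, so (iii) fails.

Assume (i), and put $g(k)=\mathbf P_\pi^P(\tau>k)$. Call a time $s$ *fresh* if $X_s\in C$ or the kernel chosen at time $s$ is $\Pi$. Given the past at a fresh time, consider the probability that none of the next $k$ times is fresh. It is at most $g(k)$ if $\Pi$ was chosen, and at most $Bg(k-1)$ otherwise. By Harris recurrence, some time is fresh almost surely.

Freeze the algorithm at time $n$ and decompose over the last fresh time, as in (8). This gives
$$\limsup_{n\to\infty}\mathbf E\big[\mathbf P_{X_n}^P(\tau>r);\ P_{\Gamma_n}=P\big]\le\sum_{k\ge r}\big(g(k)+Bg(k-1)\big),$$
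which tends to zero as $r\to\infty$. Since $M_\epsilon=1$ for $\Pi$, Containment follows as in Proposition 4.2. Theorem 2.1 then gives (ii). □

*Remark 5.1.* Finite stationary mean hitting times define *ergodicity of degree two*, the classical condition for a central limit theorem for all bounded functions, see [14] and [4].

## 6 Adaptive Metropolis Algorithms

Let $\mathcal X\subset\mathbb R^d$ be open, and let $\pi$ have a positive continuous density on $\mathcal X$. Let $\phi_1,\dots,\phi_N$ be diffeomorphisms of $\mathcal X$ onto open subsets of $\mathbb R^d$. We write $P_{i,\Lambda}$ for the random-walk Metropolis kernel in the coordinates $\phi_i$, with increments $N(0,\Lambda^{-1})$. Proposals outside $\phi_i(\mathcal X)$ are rejected. These kernels are ergodic, see [18].

### 6.1 Gaussian proposals in several coordinate systems

Let $S$ be a compact set of positive definite matrices, contained in a $p$-dimensional linear space $W$ of symmetric matrices. For example, $p=1$ if only a scale is tuned. Let $S'$ be the closed $\eta$-neighbourhood of $S$ in $W$, with $\eta>0$ small enough that its elements are positive definite. Put $\mathcal Y=\{1,\dots,N\}\times S$ and $\mathcal Y'=\{1,\dots,N\}\times S'$.

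**Lemma 6.1.** *Every compact $C\subset\mathcal X$ with $\pi(C)>0$ satisfies Assumption 2.1. Assumption 4.1 holds with $\kappa=p/2$ and $\rho$ uniform on $\mathcal Y'$.*

Proof: Fix $i$ and work in the coordinates $\phi_i$, writing $\pi$ and $C$ for their images. Let $q_\Lambda$ be the density of the increments. Then
$$P_\Lambda(x,dy)=u_\Lambda(x,y)\,dy+v_\Lambda(x)\,\delta_x(dy),\qquad u_\Lambda(x,y)=q_\Lambda(y-x)\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big).$$

The map $(x,\Lambda)\mapsto u_\Lambda(x,\cdot)$ is continuous into $L^1$, and $\sup_x\|P_\Lambda(x,\cdot)-P_{\Lambda'}(x,\cdot)\|\le\|q_\Lambda-q_{\Lambda'}\|_1$. The absolutely continuous part of $P_\Lambda^n(x,\cdot)$ is
$$\sum_{k=0}^{n-1}v_\Lambda(x)^k\,u_\Lambda(x,\cdot)P_\Lambda^{n-1-k},$$
so its density $u^{(n)}$ is also $L^1$-continuous in $(x,\Lambda)$. Hence $\|P_\Lambda^n(x,\cdot)-\pi\|=1-\int u^{(n)}\wedge\pi$ is continuous in $(x,\Lambda)$. It decreases to zero as $n\to\infty$, so Dini's theorem gives Assumption 2.1(i).

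Next, choose $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood $C'$ of $C$ lies in the state space. On $C'$ the density $\pi$ is bounded above and away from zero. Thus $\int_C\pi(dy)P_\Lambda(y,\cdot)$ dominates a positive multiple of Lebesgue measure on $C'$, uniformly in $\Lambda\in S$. By Jensen's inequality,
$$\int_{|\xi|\le\varepsilon}q_\Lambda(z-\xi)\,d\xi=q_\Lambda(z)\int_{|\xi|\le\varepsilon}e^{\xi^\top\Lambda z-\xi^\top\Lambda\xi/2}\,d\xi\ge c_1q_\Lambda(z),$$
where $c_1>0$ does not depend on $z$ or $\Lambda$. The acceptance probabilities for a move to $y$ from any two points of $C'$ agree up to a constant factor. Therefore
$$\int_C\pi(dy')P_\Lambda^2(y',dy)\ge c_2\,u_\Lambda(x,y)\,dy\qquad\text{for all }x\in C,\ \Lambda\in S,$$
for some $c_2>0$. Lemma 2.2 with $r=2$ gives Assumption 2.1(ii).

Finally we use a mixture bound of the kind familiar from universal coding, see [7]. For $\Lambda\in S$ and any $z_1,\dots,z_t$,
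$$\log\prod_{l=1}^t\frac{q_{\Lambda+\Delta}(z_l)}{q_\Lambda(z_l)}=\frac t2\log\frac{\det(\Lambda+\Delta)}{\det\Lambda}-\frac12\sum_{l=1}^tz_l^\top\Delta z_l.$$
Average this over the ball $\{\Delta\in W:|\Delta|\le\eta/\sqrt t\}$. The terms linear in $\Delta$ vanish, and the Taylor remainder of the first term is bounded uniformly in $t$ and $\Lambda$. The ball has volume proportional to $t^{-p/2}$. Jensen's inequality now gives a constant $c_3$ such that
$$\prod_{l=1}^tq_\Lambda(z_l)\le c_3\,t^{p/2}\int_{S'}\prod_{l=1}^tq_{\Lambda'}(z_l)\,d\Lambda'.$$
The Metropolis path is a function of its starting point, the increments, and independent uniform variables, and this function does not depend on $\Lambda$. So the inequality passes to the laws of paths of length $t$, and in particular to the kernels $K^t$. □

**Theorem 6.2.** *Let $C\subset\mathcal X$ be compact with $\pi(C)>0$. Consider an adaptive algorithm on the kernels $\{P_{i,\Lambda}\}_{(i,\Lambda)\in\mathcal Y}$ which satisfies $\mathrm{BS}(C,m)$ and Diminishing Adaptation. It is ergodic in each of the following cases.*

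*(i) $S$ is finite and (9) holds.*

*(ii) $\sup_{\gamma\in\mathcal Y'}\mathbf E_\pi^\gamma[\tau^a]<\infty$ for some $a>p/2$ with $(a-p/2)^m\ge(a+1)^{m-1}$.*

*(iii) There is a matrix $\Lambda_0$, with $\Lambda_0-\Lambda$ positive definite for all $\Lambda\in S$, such that every $P_{i,\Lambda_0}$ is geometrically ergodic.*

Proof: By Lemma 6.1, case (i) follows from Theorem 4.3, and case (ii) from Proposition 4.2 and Theorem 2.1.

In case (iii), reduce $\eta$ so that $\Lambda_0-\Lambda$ is positive definite on $S'$. Then $q_\Lambda\ge c_4q_{\Lambda_0}$ for all $\Lambda\in S'$ and some $c_4>0$. A reversible geometrically ergodic kernel has a spectral gap in $L^2(\pi)$, see [15] and [17]. Comparing Dirichlet forms, we find $c_5>0$ such that
$$\langle g,(I-P_\gamma)g\rangle\ge c_5\operatorname{Var}_\pi(g)\ge c_5\pi(C)\|g\|_2^2$$
for all $\gamma\in\mathcal Y'$ and all $g\in L^2(\pi)$ vanishing on $C$. On $L^2(C^c,\pi)$, the operator $K_\gamma$ is self-adjoint and preserves positivity, so its norm is at most $1-c_5\pi(C)$. Hence $\mathbf P_\pi^\gamma(\tau>t)\le(1-c_5\pi(C))^{t-1}$, and case (ii) applies with $a$ large. □

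### 6.2 Target densities with heavy tails

**Example 6.3.** Let $\mathcal X=(0,\infty)$ and
$$\pi(x)\propto\frac{x^{\alpha-1}}{1+x^{2\alpha}},\qquad\alpha\ge1.$$
This distribution is invariant under $x\mapsto1/x$. Let $P_1$ and $P_{-1}$ be the random-walk Metropolis kernels with standard normal increments in the coordinates $x$ and $1/x$ respectively. For $\alpha=1$ these are the kernels of BRR [2, Example 3.1].

**Proposition 6.4.** *In Example 6.3, let $C=[1/c,c]$ with $c$ sufficiently large. Every algorithm with $\mathrm{BS}(C,1)$ and Diminishing Adaptation is ergodic if and only if $\alpha>2$, that is, if and only if $\pi$ has finite variance.*

Proof: Consider $P_1$ at a large $x$. Increments $z\in[-x/2,0]$ are always accepted. Increments $z\in[0,x/2]$ are accepted with probability $1-(\alpha+1)z/x+O((1+z^2)/x^2)$. The others make an exponentially small contribution. So the step $\xi=X_1-x$ satisfies
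$$\mathbf E_x^1\xi=-\frac{\alpha+1}{2x}+O(x^{-2}),\qquad\mathbf E_x^1\xi^2=1+O(x^{-1}).\tag{10}$$
In particular, $\mathbf E_x^1X_1^2-x^2\to-\alpha$ as $x\to\infty$.

Since $\pi$ is bounded, $\theta=\inf_{x<1/2}P_1(x,[1,2])$ is positive. Let $V(x)=x^2+(3/\theta)\mathbf 1(x<1/2)$. For $x<1/2$ we have $\mathbf E_x^1X_1^2\le2$, and so $P_1V(x)\le V(x)-1$. By (10), we can take $c\ge2$ so large that $P_1V\le V-1/2$ on $C^c$. Then $\mathbf E_x^1\tau\le2V(x)$ for $x\notin C$, see [13, Chapter 11].

If $\alpha>2$, it follows from (3) that $\mathbf E_\pi^1\tau<\infty$. By symmetry the same holds for $P_{-1}$, and Theorem 6.2(i) applies.

For the converse, start $P_1$ at $x\ge2c$, and let $\sigma\le\tau$ be the exit time from $(x/2,3x/2)$. By (10), the expected increments of $(X_n-x)^2$ before time $\sigma$ are bounded above by a constant $c_6$ independent of $x$. Optional stopping and Fatou's lemma give $x^2/4\le c_6\mathbf E_x^1\tau$. By symmetry,
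$$\mathbf E_y^{-1}\tau\ge\frac{1}{4c_6y^2}\qquad\text{for }y\le1/(2c).$$
When $\alpha\le2$, this is not $\pi$-integrable on $D=(0,1/c)$. Since $\pi$ is bounded, $P_1(x,\cdot)$ dominates a fixed positive multiple of $\pi(\cdot\cap D)$ for all $x\in C$. Lemma 5.1, with $Q=P_1$ and $P=P_{-1}$, gives a non-ergodic algorithm. □

## 7 Conclusions and Discussions

A finite family of kernels can be adapted in the tails without a common drift function, provided that the number of switches per excursion is limited. By Kac's formula, a stationary hitting-time moment of order $a$ corresponds to a return-time moment of order $a+1$ for the non-adaptive chain. In the worst case, each switch multiplies this order by $a/(a+1)$. Containment is guaranteed as long as the order remains at least one, including the case of equality.

Three matters remain open. For $m\ge2$, our converse concerns the worst pair of kernels, and a particular pair may tolerate more switches than Theorem 4.3 guarantees. For continuous parameters, we have not shown that the loss of $p/2$ in Theorem 6.2(ii) is necessary. Finally, Assumption 2.1(ii) generally fails for random-scan Metropolis-within-Gibbs algorithms on $\mathbb R^d$, whose moves are singular with respect to $\pi$, so the start of an excursion would need a different treatment there.
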